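# Variable ordering for the Gibbs sampling of truncated Gaussians in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gibbs sampler for a Gaussian vector truncated to a box, run after whitening by the Cholesky factor of the covariance. This sampler depends on the order of the variables. We prove that for every covariance matrix and every box in dimension $d$, some ordering makes it mix from a warm start in $O(d^6)$ updates. The bound involves neither a condition number nor the probability of the box. By contrast, the ordering used in practice can be arbitrarily slow in dimension three. We also show that the exponent cannot be brought below three, and that the result cannot be strengthened to a spectral gap.

The good ordering is obtained by an existence argument. For a variant that leaves some of the variables unwhitened, we give an explicit construction with the same kind of guarantee.

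## 1 Introduction

Truncated Gaussian vectors have to be simulated in probit models, in models for censored data, and inside algorithms that compute orthant probabilities. The target is

$$\pi(dy)\propto \exp\Big(-\tfrac12 y^t\Sigma^{-1}y\Big)\,\mathbf 1_{[\mathbf a,\mathbf b]}(y)\,dy, \tag{1}$$

where $\Sigma$ is a positive definite $d\times d$ matrix and $-\infty\le a_i<b_i\le\infty$.

Two Gibbs samplers are in common use. The first updates the components of $y$ (Geweke, 1991; Robert, 1995). It can be arbitrarily slow when they are strongly correlated. The second writes $y=\Gamma\eta$, with $\Gamma$ the Cholesky factor of $\Sigma$, and updates the components of $\eta$ (Rodriguez-Yam et al., 2004; Li and Ghosh, 2015). Whitening removes the correlation, but it may turn the box into a thin oblique region.

Ridgway (2014) recommends the second sampler as the move step of a sequential Monte Carlo (SMC) algorithm for orthant probabilities. He also reorders the variables by the rule of Gibson et al. (1994). As elsewhere in the literature (Genz and Bretz, 2009; Botev, 2017), the purpose of the reordering is to reduce the variance of importance weights. However, reordering changes $\Gamma$, so it also changes the Markov chain. There are $d!$ whitened samplers, and we ask whether one of them is always fast. To our knowledge this question has not been studied.

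The available mixing bounds are of two kinds. For strongly log-concave targets, Ascolani et al. (2024) obtain a bound proportional to a condition number. For uniform distributions on convex bodies, the bounds of Narayanan and Srivastava (2022), Laddha and Vempala (2023) and Kook and Vempala (2026) depend on how round the body is in the given coordinates. For (1), both quantities are unbounded in fixed dimension. General log-concave samplers avoid this by rounding the target with an arbitrary linear map (Lovász and Vempala, 2007). Here the only freedom is a permutation.

We show that a permutation is enough: some ordering mixes in a number of updates that is polynomial in $d$, uniformly in $\Sigma$, $\mathbf a$ and $\mathbf b$ (Theorem 4.1). The proof first identifies a quantity that determines the mixing time of any linear parametrization of (1), up to powers of $d$. It then makes this quantity small by volume sampling, after each variable has been divided by its standard deviation under the truncated law.

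Two ideas are borrowed. The use of divergences of vector fields to bound a Gibbs sampler is due to Kook and Vempala (2026), and we adapt it to Gaussian weights and unbounded domains. Nested volume sampling was used by Shah and Urschel (2026) to find row permutations with polynomial growth in Gaussian elimination.

Section 2 defines the samplers, and Section 3 bounds their mixing time. Section 4 proves the main result and shows its limits. Section 5 gives the constructive variant. The longer proofs are in the appendices.

**Notations.** We let $Y\sim\pi$ and $\sigma_i^2=\operatorname{Var}Y_i$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The vector $z_{-k}$ is $z$ without its $k$-th component. For a matrix $G$, $G_S$ is the principal submatrix indexed by $S$, with $\det G_\emptyset=1$. The letters $c,C$ denote positive universal constants. We use three standard facts.

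- **(F1)** Linear images of log-concave laws are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Section 5).
- **(F2)** If $Z$ is log-concave and $\mathbb E|Z|^2=\rho^2$, then $\mathbb P(|Z|>t\rho)\le e^{1-t}$ (ibid.).
- **(F3)** A standard Gaussian conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb, 1976).

## 2 The Gibbs sampler

Let $L$ be an invertible matrix with columns $\ell_1,\dots,\ell_d$, and write $y=Lz$.

> **Algorithm 1: one Gibbs update in the parametrization $L$**
>
> 1. Draw $k$ uniformly in $\{1,\dots,d\}$.
> 2. Find the interval of values of $z_k$ for which $Lz\in[\mathbf a,\mathbf b]$.
> 3. Draw $z_k$ from its law given $z_{-k}$, which is a Gaussian truncated to this interval.

The choice $L=I$ gives the sampler of Geweke and Robert. For an ordering $(i_1,\dots,i_d)$, let $\Gamma$ be the Cholesky factor of the reordered covariance matrix, with its rows returned to their original positions. The *whitened sampler* of this ordering is the case $L=\Gamma$, and we then write $\eta$ for $z$. Its first coordinate $\eta_1$ is proportional to $y_{i_1}$, and its first direction $\ell_1$ is proportional to column $i_1$ of $\Sigma$.

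Let $E_k$ denote conditional expectation given $z_{-k}$. The Markov operator of Algorithm 1 is $P=\frac1d\sum_kE_k$. It is self-adjoint with spectrum in $[0,1]$, and

$$\langle f,(I-P)f\rangle=\frac1d\sum_{k}\|f-E_kf\|^2 .$$

For $\beta\ge1$ and $0<\varepsilon<1$, the mixing time from a $\beta$-warm start is

$$\tau_L(\beta,\varepsilon)=\min\{n:\ \|\nu P^n-\pi\|_{TV}\le\varepsilon\ \text{ for all probability measures }\nu\le\beta\pi\}.$$

## 3 The mixing time of a given parametrization

We begin with the obstruction to fast mixing, which is a coordinate that takes small steps compared with its spread.

**Lemma 3.1.** *For every $L$ and $k$,*

$$\tau_L(2,1/8)\ \ge\ \frac{d}{48}\,\frac{\operatorname{Var}z_k}{\mathbb E\operatorname{Var}(z_k\mid z_{-k})}.$$

**Proof.** Let $F$ be the cdf of $z_k$ and $f=2F(z_k)-1$. Then $f$ is uniform on $[-1,1]$, so $\|f\|^2=1/3$. Only the $k$-th update changes $f$, and (F1) bounds the Lipschitz constant of $F$. Hence

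$$e:=\langle f,(I-P)f\rangle\le\frac4d\,\frac{\mathbb E\operatorname{Var}(z_k\mid z_{-k})}{\operatorname{Var}z_k}.$$

Start from $\nu=(1+f)\pi$. The distance to $\pi$ after $n$ updates is

$$\tfrac12\mathbb E|P^nf|\ge\tfrac12\langle f,P^nf\rangle\ge\tfrac12\big(\tfrac13-ne\big).$$

It exceeds $1/8$ unless $ne\ge1/12$. $\square$

### 3.1 Toy example

Let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussians. Put $U=\xi_1+\xi_2$ and $R=\xi_3-\xi_1$. For $0<\alpha\le1/2$, let $\Sigma_\alpha$ be the covariance matrix of

$$(\xi_1,\ \ U+\alpha R,\ \ -U+\alpha R). \tag{2}$$

Take $\mathbf b=\infty$. If the first variable is placed first, then $\eta_1=y_1$ and $\ell_1=(1,1-\alpha,-1-\alpha)^t$. The interval on which $\eta_1$ is updated therefore has length at most

$$J=2(y_2-a_2+y_3-a_3). \tag{3}$$

**Proposition 3.2.** *Let $\Sigma=\Sigma_\alpha$, $\mathbf a=(1,0,0)$ and $\mathbf b=\infty$. With the ordering of Gibson et al. (1994), $\tau_\Gamma(2,1/8)\ge c\,\alpha^{-2}$ for all small $\alpha$.*

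**Proof.** The rule starts with the constraint of smallest marginal probability, which is the first one. Under $\pi$, the vector $(\xi_1,U/\alpha,R)$ has density proportional to

$$\exp\big(-\tfrac12x^2-\tfrac12(\alpha u-x)^2-\tfrac12(r+x)^2\big)\quad\text{on }\{x\ge1,\ |u|\le r\}.$$

By dominated convergence, as $\alpha\to0$, $\operatorname{Var}\eta_1$ has a positive limit and $\mathbb ER^2$ stays bounded. Since $J=4\alpha R$, we get $\mathbb E\operatorname{Var}(\eta_1\mid\eta_{-1})=O(\alpha^2)$. Now apply Lemma 3.1. $\square$

The rule picks the least likely constraint. The variables that the truncation really confines are the other two, for which $\sigma_i$ is of order $\alpha$. This suggests measuring each variable in units of $\sigma_i$.

### 3.2 A two-sided bound

We call $s$ a *vector of scales* if $0<s_i\le\sigma_i$ for all $i$. Define

$$\|y\|_s^2=y^t\Sigma^{-1}y+\sum_i\frac{y_i^2}{s_i^2},\qquad W_s(L)=\sum_{k}\|\ell_k\|_s^2\operatorname{Var}z_k .$$

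Like the sampler itself, $W_s(L)$ does not change when the columns of $L$ are rescaled.

**Theorem 3.3.** *For every target (1), every invertible $L$ and every vector of scales $s$,*

$$\tau_L(\beta,\varepsilon)\le C\,d^3\,W_s(L)\,\log^3\frac{2\beta}{\varepsilon},\qquad\qquad \tau_L(2,1/8)\ge\frac{W_\sigma(L)}{96\,d}.$$

**Proof.** The upper bound is proved in Appendix A. For the lower bound, put $m_k=\mathbb E\operatorname{Var}(z_k\mid z_{-k})$. By (F3) in dimension one, $m_k\,\ell_k^t\Sigma^{-1}\ell_k\le1$. For each $i$ we also have

$$m_kL_{ik}^2=\mathbb E\operatorname{Var}(Y_i\mid z_{-k})\le\sigma_i^2 .$$

Thus $m_k\|\ell_k\|_\sigma^2\le 2d$. Lemma 3.1 gives $\tau_L(2,1/8)\ge\|\ell_k\|_\sigma^2\operatorname{Var}z_k/96$, and we average over $k$. $\square$

A family of parametrizations therefore mixes in polynomial time exactly when $W_\sigma$ is polynomially bounded.

## 4 Variable ordering

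**Theorem 4.1.** *For every positive definite $\Sigma$ and every box $[\mathbf a,\mathbf b]$, there is an ordering whose whitened sampler satisfies, for all $\beta$ and $\varepsilon$,*

$$\tau_\Gamma(\beta,\varepsilon)\le C\,d^6\log^3\frac{2\beta}{\varepsilon}.$$

### 4.1 Volume sampling

Fix a vector of scales $s$ and replace $y_i$ by $y_i/s_i$. This affects neither the samplers nor $W_s$. The covariance matrix becomes

$$G=\big(\Sigma_{ij}/(s_is_j)\big)_{i,j},$$

and the norm becomes $\|y\|_s^2=y^tG^{-1}y+|y|^2$. In these units we write

$$\bar Y=Y-\mathbb EY,\qquad \theta=\mathbb E|\bar Y|^2=\sum_i\sigma_i^2/s_i^2 .$$

For a set of indices $S$, let $\Pi_Sy=G_{\cdot,S}\,G_S^{-1}y_S$. This is the mean of the untruncated Gaussian given its components in $S$.

Given an ordering, put $S_k=\{i_1,\dots,i_k\}$. Conditioning on $y_{S_k}$ is the same as conditioning on $\eta_1,\dots,\eta_k$. Hence $\Pi_{S_k}y=\sum_{j\le k}\eta_j\ell_j$, and

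$$\eta_k\ell_k=(y-\Pi_{S_{k-1}}y)-(y-\Pi_{S_k}y).$$

Moreover $\ell_k^tG^{-1}\ell_k=1$, and $\operatorname{Var}\eta_k\le1$ by (F3). Applying the last display to $\bar Y$ gives

$$W_s(\Gamma)\le d+4\sum_{k=0}^{d-1}\mathbb E\,|\bar Y-\Pi_{S_k}\bar Y|^2. \tag{4}$$

So we need every prefix of the ordering to predict the remaining variables in a stable way. The next lemma treats one prefix. It is a version for principal minors of the volume sampling bounds of Deshpande et al. (2006) and Dereziński and Warmuth (2017). Let $p_k$ be the law on sets of size $k$ with $p_k(S)\propto\det G_S$.

**Lemma 4.2.** *For $0\le k<d$ and $x\in\mathbb R^d$,*

$$\sum_Sp_k(S)\,|x-\Pi_Sx|^2\le(k+1)|x|^2.$$

**Proof.** The vector $x-\Pi_Sx$ vanishes on $S$. For $j\notin S$, let $T=S\cup\{j\}$ and let $N$ be the adjugate of $G_T$. Then $N$ is positive definite and $N_{jj}=\det G_S$. The formula for a Gaussian conditional mean reads

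$$(x-\Pi_Sx)_j=(Nx_T)_j/N_{jj}. \tag{5}$$

By the Cauchy–Schwarz inequality,

$$\det G_S\,(x-\Pi_Sx)_j^2=\frac{(Nx_T)_j^2}{N_{jj}}\le x_T^tNx_T=\det(G+xx^t)_T-\det G_T .$$

Let $e_k$ denote the sum of the principal minors of order $k$. Each $T$ arises from $k+1$ pairs $(S,j)$, so

$$\sum_{|S|=k}\det G_S\,|x-\Pi_Sx|^2\le(k+1)\big(e_{k+1}(G+xx^t)-e_{k+1}(G)\big).$$

The functions $e_k$ are invariant under orthogonal changes of basis. In a basis where $G$ is diagonal, the last difference equals $\sum_jx_j^2\,e_k(G_{\{j\}^c})$, which is at most $|x|^2e_k(G)$. $\square$

**Proof of Theorem 4.1.** We use two results of Borcea, Brändén and Liggett (2009, Sections 3.3 and 4.3):

- A determinantal measure whose kernel is a positive contraction is strongly Rayleigh.
- If a strongly Rayleigh measure gives positive mass to the sizes $k-1$ and $k$, then its conditional law on size $k$ stochastically dominates its conditional law on size $k-1$.

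The measure proportional to $\det G_S$ on all subsets is determinantal with kernel $G(I+G)^{-1}$. Hence $p_k$ dominates $p_{k-1}$. By the theorem of Strassen (1965), these two laws have a coupling in which the sets are nested.

Composing the couplings gives a random chain $S_0\subset S_1\subset\dots\subset S_d$, that is, a random ordering, with $S_k\sim p_k$ for every $k$. We take it independent of $Y$. By (4) and Lemma 4.2, the mean of $W_s(\Gamma)$ over this ordering is at most

$$d+4\theta\sum_{k=0}^{d-1}(k+1)=d+2d(d+1)\theta .$$

For $s=\sigma$ we have $\theta=d$, so some ordering satisfies $W_\sigma(\Gamma)\le5d^3$. Theorem 3.3 concludes the proof. $\square$

### 4.2 Limits of reordering

The first limit concerns the exponent.

**Proposition 4.3.** *In every dimension there is a target (1) for which all orderings satisfy $\tau_\Gamma(2,1/8)\ge c\,d^3$.*

**Proof.** Let $\Sigma$ have diagonal entries $1$ and all other entries $1/2$. Take the box $[0,h]^d$, with $h$ so small that the density of $Y/h$ lies between $1/2$ and $2$.

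By symmetry we may assume $i_1=1$. Then $\eta_1=y_1$ and $\ell_1=(1,\frac12,\dots,\frac12)^t$. The interval on which $\eta_1$ is updated has length at most $2\min_iy_i+2\min_i(h-y_i)$, whose second moment is at most $Ch^2/d^2$. Since $\operatorname{Var}\eta_1\ge h^2/24$, Lemma 3.1 applies. $\square$

The second limit concerns the spectral gap, $\inf_f\langle f,(I-P)f\rangle/\operatorname{Var}f$.

**Proposition 4.4.** *For every $\alpha\in(0,1/2]$ there is a target (1) in dimension three for which all six whitened samplers have spectral gap at most $11\alpha$.*

**Proof.** See Appendix B. $\square$

**Remark 4.1.** In this example four orderings are slow in the bulk of the distribution, and the other two are slow far in its tail. A bound $\tau_\Gamma(\beta,\varepsilon)\le K\log(2\beta/\varepsilon)$ for all $\beta,\varepsilon$ would force a gap of at least $1-e^{-1/K}$. The cube of the logarithm in Theorem 4.1 therefore cannot be replaced by its first power, whatever the dependence on $d$.

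## 5 Extensions

### 5.1 Partial whitening

The proof of Theorem 4.1 gives no efficient way to draw the nested sets. Nesting becomes unnecessary if the first block of variables is left unwhitened.

We keep the units of Section 4.1. Given a set $S$, take any ordering that begins with $S$, and let $L_S$ be the parametrization by

$$(y_i)_{i\in S}\quad\text{and}\quad(\eta_k)_{k>|S|}.$$

The two classical samplers are the cases where $S$ is full or empty. In the language of Papaspiliopoulos et al. (2007), the variables in $S$ are centred and the others are non-centred.

Call $S$ *stable* if $\det G_T\le2\det G_S$ whenever $T$ is obtained from $S$ by adding, removing or exchanging one index. Locally maximal determinants are a classical way to obtain bases with bounded entries; see for instance Mehrmann and Poloni (2012).

> **Algorithm 2: finding a stable set**
>
> 1. Starting from $\emptyset$, repeatedly add the index that gives the largest determinant, until all indices are used.
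> 2. Let $S$ have the largest determinant among the $d+1$ sets visited.
> 3. While an addition, removal or exchange more than doubles $\det G_S$, perform it.

The greedy set of size $k$ has determinant within a factor $(k!)^2$ of the best set of that size (Çivril and Magdon-Ismail, 2009). Step 3 thus makes at most $2\log_2d!$ moves, each of which compares $O(d^2)$ determinants.

**Theorem 5.1.** *If $S$ is stable, then $W_s(L_S)\le6d\theta$. In particular, for $s=\sigma$,*

$$\tau_{L_S}(\beta,\varepsilon)\le C\,d^5\log^3\frac{2\beta}{\varepsilon}.$$

**Proof.** We have $y=\sum_{i\in S}y_iq_i+\sum_{k>|S|}\eta_k\ell_k$, where $q_i$ is column $i$ of $\Pi_S$.

Let $i\in S$. Stability under removal gives

$$q_i^tG^{-1}q_i=(G_S^{-1})_{ii}=\det G_{S\setminus\{i\}}/\det G_S\le2 .$$

On $S$, the vector $q_i$ is the $i$-th unit vector. For $j\notin S$, identity (5) and stability under exchange give

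$$(q_i)_j^2=\frac{N_{ij}^2}{N_{jj}^2}\le\frac{N_{ii}}{N_{jj}}=\frac{\det G_{(S\cup\{j\})\setminus\{i\}}}{\det G_S}\le2. \tag{6}$$

Hence $\|q_i\|_s^2\le2d+1$, and the coordinates in $S$ contribute at most $(2d+1)\theta$ to $W_s$.

The matrix $\sum_{k>|S|}\ell_k\ell_k^t$ is the covariance of the untruncated Gaussian given $y_S$. Its diagonal vanishes on $S$ and equals $\det G_{S\cup\{j\}}/\det G_S\le2$ at $j\notin S$. Since $\ell_k^tG^{-1}\ell_k=1$ and $\operatorname{Var}\eta_k\le1$, the remaining coordinates contribute at most $3d$. We conclude with $\theta\ge d$ and Theorem 3.3. $\square$

**Remark 5.1.** The same search computes a full ordering, with a quasi-polynomial guarantee. Find a set $S$ of size $\lfloor d/2\rfloor$ that is stable under exchanges. Order it recursively for $G_S$, then order its complement recursively for the Schur complement $G'$.

Let $\Lambda_d$ bound the $\ell^\infty$ operator norm of $\Pi_T$ over all prefixes $T$, in dimensions up to $d$. By (6), $\Pi_S$ has norm at most $d$. We have $\Pi_T=\Pi_S\Pi_T$ for $T\subset S$. For $T\supset S$ we have $\Pi_T=\Pi_S+\Pi'_{T\setminus S}(I-\Pi_S)$, where $\Pi'$ refers to $G'$. Thus $\Lambda_d\le3d\,\Lambda_{\lceil d/2\rceil}$, and (4) gives $W_s(\Gamma)\le d^{O(\log d)}\theta$.

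### 5.2 Computing the scales

The $\sigma_i$ are not known in advance. Convex optimization provides adequate substitutes, together with a starting distribution.

Let $H(y)=\frac12y^t\Sigma^{-1}y-h_0$, where $h_0$ is chosen so that $H$ has minimum zero on the box. Put

$$\mathcal T=\{y\in[\mathbf a,\mathbf b]:H(y)\le d\}.$$

For each $i$, choose points of $\mathcal T$ that maximize and minimize $y_i$, and let $w_i$ be the difference of the two values. Let $y^0$ be the average of these $2d$ points.

**Proposition 5.2.** *The numbers $s_i=w_i/(8d)$ satisfy $\sigma_i/(40d)\le s_i\le\sigma_i$. The uniform law on $\{\|y-y^0\|_s\le1\}$ is $\beta$-warm with $\log\beta\le Cd\log(2d)$.*

**Proof.** See Appendix C. $\square$

With these scales $\theta\le1600d^3$, so Theorem 5.1 holds with $d^7$ in place of $d^5$. Thus $2d+1$ convex programs and Algorithm 2 produce a Gibbs sampler and a starting law. This sampler reaches accuracy $\varepsilon$ in a number of updates polynomial in $d$ and $\log(1/\varepsilon)$ alone.

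### 5.3 Use as a move step

Each intermediate target in the SMC algorithm of Ridgway (2014) is of the form (1). The move step may use any parametrization of the current target without changing the formula for the weights. Our results therefore apply at every time step, with an ordering or a set $S$ chosen for that step.

If the coordinates are updated in a fixed cyclic order, our upper bounds multiplied by $d$ hold for the number of sweeps (see the end of Appendix A).

## 6 Conclusion

The order of the variables can decide whether the whitened Gibbs sampler is usable. The customary order may be arbitrarily slow, while some order is always polynomial, however ill-conditioned the covariance and however unlikely the box. Good orders are found from the covariance matrix expressed in units of the truncated standard deviations.

We have located the best worst-case exponent only between $3$ and $6$. We have also not given a polynomial-time construction of the ordering in Theorem 4.1. Our constructions give a polynomial bound for partial whitening and a quasi-polynomial bound for full whitening.

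## Appendix A. Proof of the upper bound in Theorem 3.3

We first work on a bounded open convex set $\Omega$ of diameter at most $D$. Let $\mu$ be the probability measure on $\Omega$ with density proportional to $e^{-V}$, where $V(z)=\frac12z^tAz$ and $A$ is positive semidefinite. The function $\omega=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)\}$ is concave and $1$-Lipschitz on $\Omega$. We assume that

$$A_{kk}\le1\ \text{ for all }k,\qquad \mu(\omega=1)\ge3/4. \tag{7}$$

In particular $D\ge2$. In the next two lemmas, all norms and expectations refer to $\mu$.

**Lemma A.1.** *For $h\in C^1(\Omega)\cap L^2(\mu)$, we have $\sqrt{\operatorname{Var}h}\le8D\,\|\omega\nabla h\|$.*

**Proof.** We integrate along optimal transport paths, in the manner of Lott and Villani (2007). Let $g\ge0$ be of class $C^1$ with $\mu(g=0)\ge1/2$. The set $B=\{g=0,\ \omega=1\}$ has mass at least $1/4$. Let $(Z_0,Z_1)$ be the optimal coupling of $\mu$ and $\mu(\cdot\mid B)$ for the quadratic cost, and put $Z_t=(1-t)Z_0+tZ_1$.

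For a log-concave reference measure, a common bound on the densities of the two endpoints also bounds the density of $Z_t$ (Villani, 2009, Theorem 19.4). So the law of $Z_t$ is at most $4\mu$. By concavity, $\omega(Z_t)\ge t$. Since $g(Z_1)=0$,

$$\mathbb Eg\le D\int_0^1\mathbb E|\nabla g(Z_t)|\,dt\le4D\int_0^1\mathbb E\big[|\nabla g|\mathbf 1_{\omega\ge t}\big]dt=4D\,\mathbb E\big[\omega|\nabla g|\big].$$

Apply this to $(h-m)_+^2$ and $(h-m)_-^2$, where $m$ is a median of $h$. Adding the two inequalities and using Cauchy–Schwarz gives $\|h-m\|^2\le8D\,\|h-m\|\,\|\omega\nabla h\|$. $\square$

The next step is a weighted form of the argument of Horgan and Payne (1983) and Zsuppán (2020), which Kook and Vempala (2026) applied to uniform distributions.

**Lemma A.2.** *For $f\in L^2(\mu)$, put $\mathcal E(f)=\sum_k\|f-E_kf\|^2$. Then $\operatorname{Var}f\le625D^2\,\mathcal E(f)$.*

**Proof.** Both sides are continuous on $L^2(\mu)$, so we may take $f\in C_c^\infty(\Omega)$. Let $\delta_k=-\partial_k+\partial_kV$ be the formal adjoint of $\partial_k$. For vector fields $u,w\in H_0^1(\Omega)^d$, put

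$$\delta u=\sum_k\delta_ku_k,\qquad \operatorname{curl}u=(\partial_ju_k-\partial_ku_j)_{j<k},$$

$$\mathcal B(u,w)=\langle\delta u,\delta w\rangle+\langle\operatorname{curl}u,\operatorname{curl}w\rangle+\langle u,w\rangle .$$

The commutation rule $\partial_j\delta_k=\delta_k\partial_j+A_{jk}$ gives

$$\langle\delta_ku_k,\delta_ju_j\rangle=\langle\partial_ju_k,\partial_ku_j\rangle+A_{jk}\langle u_k,u_j\rangle,$$

first for smooth compactly supported fields and then by density. With (7), it follows that

$$\mathcal B(u,u)=\sum_{j,k}\|\partial_ju_k\|^2+\mathbb E[u^tAu]+\|u\|^2\ \ge\ \sum_k\|\delta_ku_k\|^2. \tag{8}$$

Thus $\mathcal B$ is an equivalent inner product on $H^1_0(\Omega)^d$. By the Riesz theorem there is a field $u$ such that $\mathcal B(u,w)=\langle f,\delta w\rangle$ for all $w$.

Integration along chords shows that $E_k\delta_ku_k=0$. Hence, by (8),

$$\mathcal B(u,u)=\sum_k\langle f-E_kf,\delta_ku_k\rangle\le\sqrt{\mathcal E(f)\,\mathcal B(u,u)},$$

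so that $\mathcal B(u,u)\le\mathcal E(f)$.

Set $h=f-\delta u$. The field $u$ is a weak solution of $-\Delta u+(\nabla V\cdot\nabla)u+(A+I)u=\nabla f$. By interior elliptic regularity, $u$ and $h$ are smooth in $\Omega$. The definition of $u$ can be rewritten as

$$\langle h,\delta w\rangle=\langle\operatorname{curl}u,\operatorname{curl}w\rangle+\langle u,w\rangle .$$

For $r>0$, take $w=\omega_r^2\nabla h$ with $\omega_r=(\omega-r)_+$. This field is Lipschitz and compactly supported, so the left-hand side equals $\|\omega_r\nabla h\|^2$. We have $|w|\le\omega_r|\nabla h|$. Since a gradient has no curl, we also have $|\operatorname{curl}w|\le2\omega_r|\nabla h|$. Therefore

$$\|\omega_r\nabla h\|\le2\|\operatorname{curl}u\|+\|u\|\le3\sqrt{\mathcal E(f)} .$$

Let $r\to0$ and apply Lemma A.1:

$$\sqrt{\operatorname{Var}f}\le\|\delta u\|+\sqrt{\operatorname{Var}h}\le(1+24D)\sqrt{\mathcal E(f)}.\qquad\square$$

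**Proof of the upper bound.** Write $W=W_s(L)$. By Cauchy–Schwarz, $dW\ge\mathbb E\|Y-\mathbb EY\|_s^2\ge d$, so $W\ge1$.

Rescale the columns of $L$ so that $\|\ell_k\|_s=1/(16d)$. In the coordinates $z$, the target has density proportional to $e^{-z^tAz/2}$ on an open polyhedron $K$, with $A_{kk}\le1$. Its spread is

$$\rho^2:=\mathbb E|z-\mathbb Ez|^2=256\,d^2W .$$

*Distance to the boundary.* Let $\lambda_i$ be the Euclidean norm of row $i$ of $L$. The distance from $z$ to the hyperplane $\{y_i=a_i\}$ is $|y_i-a_i|/\lambda_i$, and likewise for $b_i$. By (F1), the density of $Y_i$ is at most $1/s_i$. Hence

$$\pi\big(\operatorname{dist}(z,\partial K)<1\big)\le2\sum_i\frac{\lambda_i}{s_i}\le2\Big(d\sum_k\|\ell_k\|_s^2\Big)^{1/2}=\frac18 .$$

*Restriction to a ball.* For $t\ge4$, let $\Omega=K\cap\{|z-\mathbb Ez|<t\rho+1\}$ and $\mu=\pi(\cdot\mid\Omega)$. By (F2),

$$\pi(|z-\mathbb Ez|>t\rho)\le e^{1-t}<1/8 .$$

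So (7) holds, and we can take $D=3t\rho$.

Conditional expectation under $\mu$ is the best approximation in $L^2(\mu)$ by a function of $z_{-k}$. Therefore

$$\pi(\Omega)\,\|f-E_k^\mu f\|_\mu^2\le\|f-E_k^\pi f\|_\pi^2 .$$

For $0\le f\le\beta$ we also have $\operatorname{Var}_\pi f\le\pi(\Omega)\operatorname{Var}_\mu f+\beta^2\pi(\Omega^c)$. Lemma A.2 now gives

$$\operatorname{Var}_\pi f\le625D^2\sum_k\|f-E_k^\pi f\|_\pi^2+\beta^2e^{1-t}. \tag{9}$$

*Iteration.* From here on everything refers to $\pi$. Let $f_n$ be the density of $\nu P^n$, which takes values in $[0,\beta]$, and let $v_n=\operatorname{Var}f_n$. Put $\kappa=625D^2d$. Since $P^2\le P$, (9) yields

$$v_n-v_{n+1}\ge\langle f_n,(I-P)f_n\rangle\ge(v_n-\beta^2e^{1-t})/\kappa .$$

It follows that $v_n\le\beta^2(e^{-n/\kappa}+e^{1-t})$. Take $t=4+2\log(\beta/\varepsilon)$ and $n\ge2\kappa\log(\beta/\varepsilon)$. Then

$$\|\nu P^n-\pi\|_{TV}\le\tfrac12\sqrt{v_n}\le\varepsilon .$$

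Since $\kappa\le Ct^2d^3W$, the bound follows. $\square$

**Cyclic updates.** One sweep maps a density $f=g_0$ to $g_d$, where $g_k=E_kg_{k-1}$. The function $g_k$ depends only on $z_{-k}$, so

$$\|f-E_kf\|^2\le\|f-g_k\|^2\le d\sum_j\|g_j-g_{j-1}\|^2=d\,(\operatorname{Var}f-\operatorname{Var}g_d).$$

Inserting this in (9) gives the same recursion for sweeps, with $d\kappa$ in place of $\kappa$.

## Appendix B. Proof of Proposition 4.4

Take the covariance of (2), with $\mathbf a=(1/\alpha,-m,-m)$ and $\mathbf b=\infty$, where $m$ will be large.

*Orderings that begin with $j\in\{2,3\}$.* Only the first update changes $y_j$. It changes $y_j$ and $y_1$ in the ratio $\Sigma_{jj}/\Sigma_{1j}$, whose absolute value is at most $4$. The test function $f=y_j$ therefore bounds the gap by

$$\frac{16\operatorname{Var}Y_1}{3\operatorname{Var}Y_j}.$$

As $m\to\infty$, the moments of $\pi$ converge to those of (2) conditioned only on $\xi_1\ge1/\alpha$. Under that law $\operatorname{Var}Y_j\ge1$. The density of $Y_1$ at $1/\alpha$ is at least $1/\alpha$, so (F1) gives $\operatorname{Var}Y_1\le\alpha^2$. We can thus fix $m$ so that these four gaps are at most $6\alpha^2$.

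*Orderings that begin with $1$.* Put $R'=R+m/\alpha$. The last two constraints read $|U|\le\alpha R'$, and (3) becomes $J=4\alpha R'$. We use the test function $f=\mathbf 1_{y_1>t}$ and let $t\to\infty$.

Given $y_1>t$, expanding the Gaussian exponent shows that $(x,u,r)=t\,(y_1-t,\,U,\,R')$ has density proportional to

$$\exp\Big(-2x+u-\Big(1-\frac m{\alpha t}\Big)(x+r)-\frac{x^2+(x-u)^2+(x+r)^2}{2t^2}\Big)$$

on $\{x>0,\ |u|\le\alpha r\}$. For large $t$ this function is at most $e^{-2x-r/4}$, and it converges to $e^{-3x+u-r}$. The law therefore converges in total variation.

In the limit, $x$ is exponential with rate $3$ and independent of $r$. The density of $r$ is proportional to $e^{-r}\sinh(\alpha r)$, and its mean is $2/(1-\alpha^2)\le8/3$.

The chain can leave $\{y_1>t\}$ only if the first coordinate is selected and $y_1-t\le J$, that is, $x\le4\alpha r$. The limiting probability of this is at most

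$$\tfrac13\cdot3\cdot4\alpha\cdot\tfrac83<11\alpha .$$

Finally, $\langle f,(I-P)f\rangle/\operatorname{Var}f$ equals the conditional probability of leaving divided by $\pi(y_1\le t)$, and $\pi(y_1\le t)\to1$. $\square$

## Appendix C. Proof of Proposition 5.2

Let $y^*$ minimize $H$ on the box. All integrals in $y$ are over the box.

*Upper bound on $\sigma_i$.* By convexity, $H((y+y^*)/2)\le H(y)/2$. A change of variable then gives $\int e^{-H/2}\le2^d\int e^{-H}$. By Markov's inequality,

$$\mathbb P(H(Y)>td)\le\min\{1,(2e^{-t/2})^d\}\le2e^{-t/2}.$$

So $Q=\max\{1,H(Y)/d\}$ satisfies $\mathbb EQ^2\le17$. The point $y^*+(Y-y^*)/Q$ lies in $\mathcal T$. Hence $|Y_i-y_i^*|\le Qw_i$, and $\sigma_i\le5w_i$.

*Lower bound on $\sigma_i$.* Let $y\in\mathcal T$ and $t=1/(2d)$, and put $Y'=(1-t)Y+ty$. Then $H(Y')\le H(Y)+1/2$. The law of $Y'$ is therefore at most $(1-t)^{-d}e^{1/2}\pi\le4\pi$. Consequently

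$$t\,|y_i-\mathbb EY_i|=|\mathbb EY_i'-\mathbb EY_i|\le2\sigma_i ,$$

which gives $w_i\le8d\sigma_i$.

*Warm start.* Let $\mathcal U=\{\|y-y^0\|_s\le1\}$. Each $y_i^0$ is at distance at least $w_i/(2d)$ from $a_i$ and $b_i$, so $\mathcal U$ lies in the box. For $y\in\mathcal U$ we have $2y^0-y\in\mathcal U$, and thus

$$H(y)\le H(y)+H(2y^0-y)=2H(y^0)+(y-y^0)^t\Sigma^{-1}(y-y^0)\le2d+1 .$$

On the box, $H(y)\ge\frac12(y-y^*)^t\Sigma^{-1}(y-y^*)$. Every $y\in\mathcal T$ therefore satisfies $\|y-y^0\|_s^2\le8d+64d^3$, so

$$\operatorname{vol}\mathcal T\le(72d^3)^{d/2}\operatorname{vol}\mathcal U .$$

By convexity again,

$$\int e^{-H}=\int_0^\infty e^{-u}\operatorname{vol}\{H\le u\}\,du\le\operatorname{vol}\mathcal T\int_0^\infty e^{-u}\max\{1,u/d\}^d\,du\le2\operatorname{vol}\mathcal T .$$

The uniform law on $\mathcal U$ is thus $\beta$-warm with $\beta=2e^{2d+1}(72d^3)^{d/2}$. $\square$
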